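\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{An Approximation Scheme and a Constant-Factor Algorithm for Physical Search with Probabilities Bounded from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent searches an undirected graph for an item with random prices, and pays for travel and purchase from one budget. Hazon, Gonen and Kleb approximated the best success probability within $O(\log n)$, assuming that all conditional probabilities in the input are at least $1/c$ for a constant $c$. Under the same assumption we give a fully polynomial-time approximation scheme. Our main result lets $c$ grow: it is a deterministic $66$-approximation whose running time is $2^{O(\log^5c)}$ times a polynomial. The time is thus polynomial for probabilities as small as $2^{-(\log n)^{1/5}}$. For arbitrary probabilities we obtain a ratio of $3+\epsilon$ in quasi-polynomial time. No result restricts the magnitude of the costs or the budget. The main ingredient is an algorithm for unit-prize Deadline-TSP that serves $k/65$ vertices whenever $k$ can be served, in time $2^{O(\log^5k)}$ times a polynomial.
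\end{abstract}

\section{Introduction}
A robot sent to extract a mineral draws on one battery for driving and for digging. It knows the distances between the candidate sites, but learns the cost of digging at a site only on arrival. Every additional visit gives it another chance of success, and leaves it less energy with which to use that chance. The \emph{Max-Probability} problem asks for the route that is most likely to succeed with a given budget.

Hazon, Gonen and Kleb~\cite{HGK} gave the first approximation algorithm for this problem on general graphs. They converted it to \emph{Deadline-TSP} and obtained a ratio of $O(\log n)$ on $n$ sites with $O(n)$ prices each, provided that every conditional probability is at least $1/c$ for a constant $c$. We improve the ratio and weaken the assumption. Throughout, graphs are undirected, $N$ is the length of the input in binary, and all algorithms are deterministic.

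We show that a $(1-\epsilon)$ fraction of the optimal probability can be achieved in time $(1/\epsilon)^{O(c)}\poly(N)$ (Theorem~\ref{thm:fptas}). For constant $c$ this is a fully polynomial-time approximation scheme (FPTAS), while the exact problem is NP-hard.

The difficult instances are those in which $c$ grows, since the agent must then combine many small chances. Our main result is a $66$-approximation that runs in time $2^{O(\log^5c)}\poly(N)$ (Theorem~\ref{thm:main}). The ratio does not depend on $c$, and the time is polynomial up to $c=2^{(\log n)^{1/5}}$, which exceeds every fixed power of $\log n$. With no assumption on the probabilities, we obtain a $(3+\epsilon)$-approximation in time $N^{O(\log^4N)}$ for every fixed $\epsilon>0$ (Theorem~\ref{thm:all}).

The last two results rest on algorithms for \emph{Deadline-TSP}. We first give a quasi-polynomial $(3+\epsilon)$-approximation whose exponent does not depend on the distances (Theorem~\ref{thm:qp}). For unit prizes and a larger constant ratio, we then confine the superpolynomial part of the running time to the number $k$ of vertices to be served (Theorem~\ref{thm:k}). We do not settle whether a constant ratio is possible in polynomial time on all instances.

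\section{Related Work}
Physical search with probabilistic knowledge was developed by Hazon, Aumann, Kraus and Sarne~\cite{HAKS}, who proved hardness on general graphs and studied paths in detail. We use the conversion of~\cite{HGK}, in which prices become deadlines and logarithms of failure probabilities become prizes.

Bansal et al.~\cite{BBCM} gave an $O(\log n)$-approximation for \emph{Deadline-TSP}. Zhao and Xiao~\cite{ZX} recently obtained a ratio of $O(\sqrt{\log k/\log\log k})$ in polynomial time, where $k$ is the number of vertices served by an optimal walk. Their algorithm also allows release times, and for that more general problem they rule out a constant ratio unless $P=NP$. Friggstad and Swamy~\cite{FS} gave a constant ratio for \emph{Deadline-TSP} in time $n^{O(\log(n\Delta))}$, where $\Delta$ bounds the integer distances. This bound is superpolynomial even for small $\Delta$, and can be exponential when the distances are written in binary. Ren and Salavatipour~\cite{RS} built on their approach to get approximation schemes in restricted metrics.

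Our proofs borrow several ideas. The excess of a path comes from Blum et al.~\cite{Blum}. Dropping vertices to gain time, so that pieces of the path become orienteering problems, is the method of~\cite{FS,RS}. Recursive partitions that the optimum seldom crosses were used by Arora~\cite{Arora} and Talwar~\cite{Talwar} in low dimension; here we find them in an arbitrary metric. The greedy accounting follows Chekuri and Kumar~\cite{CK} and Chekuri and P\'al~\cite{CP}. The choice between many disjoint solutions and a small hitting set is familiar from representative families~\cite{Monien}. The FPTAS is an application of color-coding~\cite{AYZ}, which has also been used for temporal orienteering~\cite{CELM}.

\section{Preliminaries}
An instance of \emph{Max-Probability} consists of an undirected graph with nonnegative travel costs, a starting site and a budget $B$. At site $v$ the item has one of the prices $0\le c_{v,1}<c_{v,2}<\cdots$, with probabilities $p_{v,1},p_{v,2},\ldots>0$, and is otherwise unavailable. Sites are independent. A walk succeeds if at some site the remaining budget covers the price. Let $p^*$ be the largest success probability. We call a pair $(v,i)$ an \emph{offer}, and set
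\[
q_{v,i}=\frac{p_{v,i}}{1-\sum_{j<i}p_{v,j}}.
\]
For an integer $c\ge2$, the instance is \emph{$c$-bounded} if $q_{v,i}\ge1/c$ for every offer. This is the assumption of~\cite{HGK}, and it holds in particular if every $p_{v,i}\ge1/c$. We write $\log$ for the binary logarithm.

\begin{defn}
An instance of \emph{Deadline-TSP} consists of a finite metric $(V,d)$, a root $r$, deadlines $D(v)$ and prizes $\pi(v)\ge0$. A walk that leaves $r$ at time $0$ \emph{serves} $v$ if it reaches $v$ by time $D(v)$. The goal is to maximize the total prize of the served vertices, and $\OPT$ denotes the maximum.
\end{defn}

When discussing this problem we write $n=|V|\ge2$. The root has prize and deadline $0$, and is never counted as served. Vertices with $d(r,v)>D(v)$ are discarded. By shortcutting, some optimal walk is a simple path on which every vertex is on time.

We allow zero distances in the input, but may assume that distinct vertices are at a positive integer distance. To arrange this, scale all times to integers, replace $d(u,v)$ by $nd(u,v)+1$ for $u\ne v$, and replace $D(v)$ by $nD(v)+n-1$ for $v\ne r$. Every simple path serves the same vertices as before.

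\paragraph{Slots.}
A \emph{station} is a pair $(a,\tau)$ of a vertex and a time. Write $(a,\tau)\preceq(b,\tau')$ if $\tau+d(a,b)\le\tau'$. Such a pair of stations is a \emph{slot}. A \emph{route} for the slot is a walk from $a$ to $b$ of length at most $\tau'-\tau$, started at time $\tau$. Routes for successive slots can be joined, since arriving early does no harm.

A vertex $v$ is \emph{safe} for the slot if $D(v)\ge\tau'-d(v,b)$. A route serves every safe vertex that it visits. A set \emph{fits} the slot if its vertices are safe and a single route visits all of them.

\paragraph{Schedules.}
A \emph{schedule} is a sequence of stations $(u_1,T_1)\preceq(u_2,T_2)\preceq\cdots$. A path with its arrival times is an example. The \emph{excess} of an interval $[i,j]$ of a schedule is
\[
e(i,j)=T_j-T_i-d(u_i,u_j).
\]
By the triangle inequality, excess is nonnegative and superadditive: $e(i,j)\ge e(i,l)+e(l,j)$ for $i\le l\le j$.

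The interval is \emph{flat} if $D(u_l)-T_l\ge e(l,j)$ for all $l\in[i,j]$. Subintervals of a flat interval are flat. The vertices of a flat interval fit \emph{its slot}, by which we mean the slot formed by its first and last stations.

\paragraph{Filling slots.}
Given two vertices and a length bound, \emph{orienteering} asks for a walk between them of maximum prize within the bound. For every fixed $\alpha>2$ it has a deterministic polynomial-time $\alpha$-approximation~\cite{CKP}. That result is stated for unit prizes, and extends to nonnegative prizes by the usual rounding and replication of vertices.

Given a list of slots and a set $U\subseteq V$, the procedure \textsc{Fill} runs this algorithm on each slot in turn. Each time, prizes are placed only on the safe vertices of $U$ that the earlier routes have not served.

\begin{lemma}\label{lem:fill}
Suppose that disjoint sets $F_1,F_2,\ldots$ fit the respective slots, and let $F$ be their union. If $A$ is the set of vertices of $U$ served by \textsc{Fill}, then $\alpha\,\pi(A)\ge\pi((F\cap U)\setminus A)$.
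\end{lemma}
\begin{proof}
The vertices of $(F_i\cap U)\setminus A$ still carry their prizes when slot $i$ is treated. The route for that slot therefore gains at least a $1/\alpha$ fraction of their prize. Sum over $i$.
\end{proof}

\section{Deadline-TSP}
We begin with a quasi-polynomial algorithm for all instances. We then treat schedules that consist of few flat intervals, and combine the two algorithms to prove the bound in terms of $k$.

\subsection{General Case}
Fix $0<\epsilon\le1/2$ and let
\[
\mu=\frac{\epsilon}{4\lceil\log n\rceil+4},\qquad
L=24\left\lceil\frac{\ln(16/\epsilon)}{\mu}\right\rceil=\Theta(\log n).
\]
The first lemma gives up an $\epsilon$ fraction of a path. In return, every prefix consists of $L$ pieces that are shortest paths, up to an error smaller than the time saved so far.

\begin{lemma}\label{lem:skip}
Let $P=(v_0,\ldots,v_m)$ be a simple path on at most $n$ vertices with nonnegative weights, reaching $v_i$ at time $t_i$. There are numbers $0=\lambda_0\le\cdots\le\lambda_m$, each the excess of an interval of $P$, and a subsequence $P'$ that starts at $v_0$ and has at least a $1-\epsilon$ fraction of the weight, such that for every $v_i$ in $P'$:
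\begin{enumerate}
\item[(a)] $P'$, started at time $t_0$, reaches $v_i$ by time $t_i-8\lambda_i$;
\item[(b)] the prefix of $P'$ ending at $v_i$ can be partitioned into at most $L$ intervals, each of excess at most $\lambda_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the least number such that $[0,i]$ can be partitioned into at most $L$ intervals of excess at most $\lambda_i$. These numbers are nondecreasing. Shortcutting does not increase excess, so (b) holds for every subsequence.

For integers $0\le j\le\lceil\log n\rceil$ and $0\le a\le m/2^j$, call $[a2^j,(a+2)2^j]$ a \emph{window of level $j$}. Select each window independently with probability $\mu$, and erase all positions strictly inside selected windows. A position is strictly inside at most two windows per level, so it is erased with probability at most $\epsilon/2$.

Fix $i$ with $\lambda_i>0$. Put $i_0=0$, and let $i_{l+1}$ be the first position with $e(i_l,i_{l+1})\ge\lambda_i$. Then $i_L$ exists and is at most $i$. Otherwise, cutting just before each $i_l\le i$ would partition $[0,i]$ into at most $L$ intervals of excess below $\lambda_i$.

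Assign the interval $[i_l,i_{l+1}]$, for $0\le l<L$, to a window of level $j$ that contains it, where $2^{j-1}<i_{l+1}-i_l\le2^j$. A window receives at most three intervals, so at least $L/3$ windows are used. Form eight disjoint sets of $L/24$ used windows. Call $i$ \emph{bad} if one of these sets contains no selected window. This happens with probability at most $8\exp(-\mu L/24)\le\epsilon/2$. Positions with $\lambda_i=0$ are never bad.

Let $P'$ consist of the positions that are neither erased nor bad. It contains $v_0$, and in some outcome it has at least a $1-\epsilon$ fraction of the weight.

Take $v_i$ in $P'$ with $\lambda_i>0$. Removing only the erased positions advances the arrival at $v_i$ by $\sum e(a,b)$, where the sum is over consecutive unerased positions $a<b\le i$. At least eight of the intervals $[i_l,i_{l+1}]$ have their whole interior erased, so each of them lies in some such $[a,b]$. By superadditivity the sum is at least $8\lambda_i$. Removing the bad positions can only save more time, which proves (a).
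\end{proof}

\begin{defn}
A schedule on distinct vertices is \emph{padded} if it comes with nondecreasing numbers $\lambda_i\ge0$ such that, for every $i$:
\begin{enumerate}
\item[(P1)] $D(u_i)\ge T_i+6\lambda_i$;
\item[(P2)] $[1,i]$ can be partitioned into at most $L$ intervals, each of excess at most $3\lambda_i$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:flat}
In a padded schedule, an interval on which $0<x\le\lambda_i\le\Gamma x$ can be partitioned into at most $L(1+\log\Gamma)$ flat intervals.
\end{lemma}
\begin{proof}
Divide it into at most $1+\log\Gamma$ intervals, on each of which $\lambda_i$ stays in a range $[y,2y]$. Apply (P2) at the end of each one. This divides it into at most $L$ intervals of excess at most $6y$, and these are flat by (P1).
\end{proof}

Next we reorder the path so that very close vertices are visited together, and we round its times.

\begin{lemma}\label{lem:group}
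One can compute a set $\mathcal T$ of $n^{O(L)}$ times for which the following holds. There is a padded schedule that starts at $(r,0)$, has all its times in $\mathcal T$, and has prize at least $(1-\epsilon)\OPT$. It is partitioned into flat intervals, called \emph{groups}, on each of which $\lambda_i$ is constant. If $i<j$ lie in different groups, then $d(u_i,u_j)>\lambda_i/(2n)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:skip} to an optimal path. Let $t'(v)$ and $\lambda(v)$ be the arrival time and the number of a vertex $v$ of $P'$.

Repeatedly take the first ungrouped vertex $x$ of $P'$ as a \emph{leader}. Its group is its connected component among the ungrouped vertices of $P'$, where vertices are adjacent if their distance is at most $\lambda(x)/(2n)$. Give every member the number $\lambda(x)$. The asserted distance between groups follows. No member $v$ precedes $x$ on $P'$, so $D(v)\ge t'(x)+8\lambda(x)$.

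Doubling a spanning tree gives a closed tour of a group $G$, from its leader $x$, of length at most $|G|\lambda(x)/n$. Let $W$ be the walk that visits the leaders in order and performs each leader's tour. List the vertices as $u_1,u_2,\ldots$ in order of their first visits by $W$, and let $t''_1,t''_2,\ldots$ be the times of these visits.

Consider $u_i$ with leader $x$. The tours up to and including that of $x$ have total length at most $\lambda_i$. Hence $t''_i\le t'(x)+\lambda_i$.

Take the partition that Lemma~\ref{lem:skip}(b) gives for $x$, and put each group in the part of its leader. Suppose that a part has first leader $x_1$ and last leader $x_2$. The stretch of $W$ from its arrival at $x_1$ to the end of the tour of $x_2$ has length at most $d(x_1,x_2)+2\lambda_i$. This has two consequences:
\begin{itemize}
\item With the times $t''$, the interval $[1,i]$ has a partition into at most $L$ intervals of excess at most $2\lambda_i$.
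\item There is a sum $S$ of at most $2L$ distances with $S\le t''_i\le S+2L\lambda_i$.
\end{itemize}

Call a number of the form $d(a,b)+d(b,b')-d(a,b')$ a \emph{defect}. Let $\mathcal T$ consist of all numbers $S+j\delta/n$, where $S$ is a sum of at most $2L$ distances, $\delta$ is a defect, and $0\le j\le(2L+1)n^2$ is an integer. By telescoping, the excess of a simple path is a sum of fewer than $n$ defects. Hence some defect lies in $[\lambda_i/n,\lambda_i]$. Every time in $[S,S+(2L+1)\lambda_i]$ can therefore be rounded up to $\mathcal T$ by adding at most $\lambda_i/n$.

Set $T_1=0$, and obtain $T_i$ by rounding $T_{i-1}+t''_i-t''_{i-1}$ up to $\mathcal T$. By induction, the delay $T_i-t''_i$ is nondecreasing and at most $(i-1)\lambda_i/n\le\lambda_i$. This gives (P1) and (P2). A group has excess at most $2\lambda_i$, so it is flat by (P1).
\end{proof}

Fix this schedule for the rest of the subsection. Let $B(p,R)$ be the closed ball of radius $R$ around $p\in V$. There are at most $n^2$ distinct balls. A list of balls $B_1,\ldots,B_g$ partitions $V$ into $g+1$ \emph{cells}: the sets $B_j\setminus\bigcup_{i<j}B_i$, and the \emph{outer cell} $V\setminus\bigcup_iB_i$.

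\begin{lemma}\label{lem:sep}
There is a bound $M=O(L^2)$ with the following property. Let $X$ be a set of at least two vertices of the schedule. There are a list of at most $29L$ balls and a partition of the schedule into at most $M$ intervals, some of them \emph{set aside}, such that:
\begin{enumerate}
\item[(a)] every interval that is set aside is flat, and every other interval lies in one cell;
\item[(b)] each cell contains at most $|X|/2$ vertices of $X$ that are not set aside.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B(p,R)$ be a ball of least radius that contains more than half of $X$. Then $R>0$. Call position $i$ \emph{early} if $\lambda_i\le R$, \emph{late} if $\lambda_i>8nR$, and \emph{middle} otherwise. Each kind forms an interval.

By Lemma~\ref{lem:flat}, the middle positions can be partitioned into $O(L\log n)$ flat intervals. Set them aside.

Late vertices of different groups are more than $4R$ apart, so $B(p,2R)$ meets at most one late group. Set that group aside. The other late vertices form at most two intervals, and lie outside $B(p,2R)$.

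By (P2), the early positions can be partitioned into at most $L$ intervals of excess at most $3R$. In each one, call the subinterval from its first to its last vertex in $B(p,2R)$ a \emph{core}. As a path, a core has length at most $4R+3R=7R$. Choose a maximal set of early vertices in $B(p,R)$ with pairwise distances greater than $R/4$. Each core contains at most $29$ of them.

Around each chosen vertex take a ball whose radius is uniform in $[R/4,R/2]$. This ball lies in $B(p,2R)$. A step of length $y$ between consecutive vertices has exactly one end in it with probability at most $4y/R$. So in expectation at most $28L$ steps inside cores cross its boundary. Any other crossing step between early vertices is incident to an end of a core, and there are at most $2L$ such steps. Fix for each ball a radius with at most $30L$ early crossing steps, and cut at all of these steps. This divides the early positions into $O(L^2)$ intervals, each within one cell. The late intervals that were not set aside lie in the outer cell, so (a) holds.

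Each chosen ball has radius less than $R$, and thus contains at most half of $X$. By maximality, the chosen balls cover all early vertices in $B(p,R)$. Hence the vertices of $X$ in the outer cell that are not set aside lie outside $B(p,R)$. There are fewer than $|X|/2$ of them, which proves (b).
\end{proof}

\begin{theorem}\label{thm:qp}
For every fixed $\epsilon>0$, \emph{Deadline-TSP} can be approximated within a ratio of $3+\epsilon$ in time $n^{O(\log^4n)}\poly(N)$.
\end{theorem}
\begin{proof}
All stations are taken from $V\times\mathcal T$. A \emph{cut} replaces a slot $(s,s')$ by two slots $(s,z)$ and $(z',s')$ with $z\preceq z'$.

We define a procedure $\textsc{Solve}(\mathcal S,U,h)$ that returns a route for every slot in the list $\mathcal S$. Its \emph{value} is the prize of the vertices of $U$ that these routes serve. If $h=0$ it returns direct routes. Otherwise it tries every way to make at most $M$ cuts, to choose a list of at most $29L$ balls, and to set each resulting slot aside or assign it to a cell. For each choice it does the following.
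\begin{enumerate}
\item Run \textsc{Fill} with $U$ on the slots set aside. Let $A\subseteq U$ be the set served.
\item For each cell $C$, call \textsc{Solve} on the slots assigned to $C$, with the set $(U\cap C)\setminus A$ and the parameter $h-1$.
\item Join the routes across the cuts by direct moves.
\end{enumerate}
It returns a result of maximum value.

Suppose that $\mathcal S$ consists of the slots of disjoint intervals of the fixed schedule, and that their vertices form a set $X$ with $|X|\le2^h$. We claim that for every $U$ the value is at least $\pi(X\cap U)/(\alpha+1)$.

If $|X|\le1$, any routes serve $X$. Otherwise consider the choice given by Lemma~\ref{lem:sep}. Let $F$ be the part of $X$ set aside, and let $X_C$ be the part assigned to cell $C$. The recursive calls count disjoint sets of vertices, none of them in $A$. By induction and Lemma~\ref{lem:fill}, $\alpha+1$ times the value is at least
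\begin{align*}
&(\alpha+1)\pi(A)+\sum_C\pi((X_C\cap U)\setminus A)\\
&\quad\ge\pi(A)+\pi((F\cap U)\setminus A)+\sum_C\pi((X_C\cap U)\setminus A)\ \ge\ \pi(X\cap U).
\end{align*}
This proves the claim.

Call \textsc{Solve} with $U=V$ and $h=\lceil\log n\rceil$ on each single slot that starts at $(r,0)$. The best result has prize at least $(1-\epsilon)\OPT/(\alpha+1)$. Taking $\alpha$ close to $2$ and rescaling $\epsilon$ gives the ratio.

A list never has more than $1+M\lceil\log n\rceil$ slots. A call therefore tries $n^{O(LM)}=n^{O(L^3)}$ choices, and makes $O(L)$ recursive calls for each. The depth is $\lceil\log n\rceil$, so the total time is $n^{O(L^3\log n)}\poly(N)$.
\end{proof}

\subsection{The case of few flat intervals}
For the rest of this section all prizes are $1$, except at the root, and \textsc{Fill} uses $\alpha=3$. A schedule that consists of $m$ flat intervals could be approximated by guessing their slots, but this takes $n^{\Omega(m)}$ trials. We remove $n$ from the base of the exponent. The idea is that a part of the schedule either has many disjoint substitutes, or has many vertices in a small set that we can compute.

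Let $U\subseteq V\setminus\{r\}$, let $k\ge2$ and $m\ge1$ be integers, and let $\Sigma$ be a set of stations with at most $G$ at each vertex. A \emph{task} is a triple $(s,s',x)$ with $s\preceq s'$ in $\Sigma$ and an integer \emph{size} $0\le x\le k$. A \emph{chain} for the task is a schedule $s\preceq s_1\preceq\cdots\preceq s_x\preceq s'$ in $\Sigma$ with two properties:
\begin{itemize}
\item The stations $s_1,\ldots,s_x$ are at distinct vertices of $U$. We call these the vertices of the chain.
\item The sequence $s_1,\ldots,s_x,s'$ can be partitioned into at most $m$ flat intervals.
\end{itemize}
Splitting a chain at $s_i$ gives chains for $(s,s_i,i-1)$ and $(s_i,s',x-i)$.

\begin{lemma}\label{lem:chain}
In time $(kG)^{O(m\log^2k)}\poly(N)$ one can compute, for every task $(s,s',x)$ that has a chain, a route for $(s,s')$ that serves at least $x/8$ vertices of $U$.
\end{lemma}
\begin{proof}
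For $x\ge1$ let $\ell(x)=\lfloor\log x\rfloor+1$. Put $\Lambda=\ell(k)$ and define the quota
\[
Q(x)=x\cdot\frac{2\Lambda-\ell(x)}{8\Lambda}\ \ge\ \frac x8 .
\]
We process the tasks in order of size. Each task of positive size is either declared \emph{flexible} or given a \emph{hitting set} of at most $k^2$ vertices.

\emph{Outlines.} An \emph{outline} of a processed task $(s,s',x)$ is a sequence of parts obtained by one of three rules:
\begin{enumerate}
\item[(O1)] the slot $(s,s')$ alone, which we call \emph{open};
\item[(O2)] the task itself, if it is flexible;
\item[(O3)] an outline of $(s,z,x_1)$, the open slot $(z,z)$, and an outline of $(z,s',x_2)$. Here $x_1+x_2=x-1$, and $z\in\Sigma$ is at a vertex of the hitting set of $(s,s',x)$.
\end{enumerate}
An outline is \emph{short} if it uses (O3) at most $4m\Lambda^2$ times in total. Each use has at most $k^3G$ options. The short outlines of a task can thus be listed in $(kG)^{O(m\log^2k)}$ steps.

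An outline \emph{matches} a chain if the vertices of the chain can be distributed among its parts as follows: a flexible task of size $x'$ receives exactly $x'$ vertices, and an open slot receives a set that fits it.

\emph{Processing a task.} For a task $(s,s',x)$ with $x\ge1$, start with $Z=\emptyset$ and perform up to $k+1$ rounds. A round tries every $z\in\Sigma$ with $s\preceq z\preceq s'$, and every pair of short outlines of
\[
(s,z,\lfloor(x-1)/2\rfloor)\quad\text{and}\quad(z,s',\lceil(x-1)/2\rceil).
\]
It joins the pair by the open slot $(z,z)$, and runs \textsc{Fill} with $U\setminus Z$ on all open slots. Let $A\subseteq U\setminus Z$ be the set served, reduced to $k$ elements if it is larger. The trial succeeds if
\begin{equation}\label{eq:quota}
|A|+\sum Q(x')\ \ge\ Q(x),
\end{equation}
where the sum is over the sizes of the flexible parts.

At the first success, record the routes, the flexible parts and $A$ as a \emph{plan}, add $A$ to $Z$, and end the round. If a round has no success, stop and make $Z$ the hitting set. If all $k+1$ rounds succeed, declare the task flexible. The sets $A$ of its plans are then pairwise disjoint, although some may be empty. There are at most $(k+1)|\Sigma|^2$ tasks, so the whole computation takes the stated time.

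\emph{Analysis.} We prove two statements together, by induction on $x$, for every chain of size $x$. Let $X$ be its vertex set.
\begin{enumerate}
\item[(i)] If $x\ge1$, a round for its task that starts with $|Z\cap X|\le x/(2\Lambda)$ succeeds.
\item[(ii)] Some short outline of its task matches the chain.
\end{enumerate}
For $x=0$, rule (O1) gives (ii).

To prove (i), split the chain at its middle station and apply (ii) to both sides. One of the trials then uses a joined outline that matches the chain. Suppose that its open slots receive $x_0$ vertices. Lemma~\ref{lem:fill} gives $|A|\ge(x_0-|Z\cap X|)/4$.

Let $\gamma=(2\Lambda-\ell(x)+1)/(8\Lambda)$, so that $\gamma\le1/4$. Each flexible part has size $x'\le x/2$, hence $\ell(x')\le\ell(x)-1$ and $Q(x')\ge\gamma x'$. These sizes sum to $x-x_0$. The left side of~\eqref{eq:quota} is therefore at least
\[
\gamma x-\frac{|Z\cap X|}{4}=Q(x)+\frac{x}{8\Lambda}-\frac{|Z\cap X|}{4}\ \ge\ Q(x).
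\]

To prove (ii), fix a partition of $s_1,\ldots,s_x,s'$ into at most $m$ flat intervals, and decompose the chain recursively. Consider a subchain of size $y$. If its $y$ stations and its end station lie in one of the flat intervals, or if $y=0$, use (O1). Otherwise, if its task is flexible, use (O2). In the remaining case, (i) shows that the hitting set contains more than $y/(2\Lambda)$ of its vertices. Use (O3) at a median one of these vertices. Each side then has size at most $y(1-1/(4\Lambda))$.

The resulting outline matches the chain. Splits occur at no more than $4\Lambda\ln k+1\le4\Lambda^2$ depths. The subchains at one depth have disjoint vertex sets, and each one that is split contains the last vertex of one of the fixed flat intervals. So there are at most $m$ splits per depth, and the outline is short.

\emph{From plans to routes.} Given a flexible task of size $x$ and a set $Y\subseteq U$, we find a route whose served vertices in $U$, together with $Y$, number at least $\min\{k,|Y|+Q(x)\}$. If $|Y|\ge k$, use the direct route. Otherwise one of the $k+1$ plans has $A\cap Y=\emptyset$. Use its routes and add $A$ to $Y$. Then treat its flexible parts recursively, one after another, each time adding the served vertices of $U$ to $Y$. The bound follows by induction from~\eqref{eq:quota}. The sizes of the flexible parts sum to less than $x$, so there are at most $x$ calls.

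Finally, if a task of positive size has a chain, its first round succeeds by (i). Expanding that plan in the same way from $Y=\emptyset$ serves at least $Q(x)\ge x/8$ vertices.
\end{proof}

\subsection{The case of few served vertices}
We are now given $k\ge2$, and we assume that some simple path $P^*$ from $r$ has exactly $k$ further vertices, all on time. Let $t(v)$ be its arrival time at $v$. Define the \emph{height}, the \emph{allowance} and, for $v$ on $P^*$, the \emph{regret} of $v$ by
\[
H(v)=d(r,v),\qquad\sigma(v)=D(v)-H(v),\qquad\rho(v)=t(v)-H(v).
\]
The regret of any walk from $r$ is likewise its current time minus its current height. It never decreases along the walk, and a visit to $v$ is on time exactly when the regret is at most $\sigma(v)$.

Put $K=6k^2$. A vertex $v\ne r$ of $P^*$ is \emph{loose} if $\sigma(v)\ge K\rho(v)$, and \emph{tight} otherwise. Loose vertices can be handled without loss.

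\begin{lemma}\label{lem:loose}
In polynomial time one can find a walk that serves at least as many vertices as $P^*$ has loose vertices.
\end{lemma}
\begin{proof}
A \emph{stop} is a pair $(x,R)$ with $x\in V$, where $R$ is $0$ or a power of two in $[1,2k\max_vD(v)]$. Its \emph{range} is the set of vertices $v$ with $d(x,v)\le R$ and $\sigma(v)\ge3kR$. Write $(x,R)\to(x',R')$ if
\[
R\le R'\quad\text{and}\quad H(x)+d(x,x')-H(x')\le R'.
\]
A \emph{box} is the set of all non-root vertices whose height lies in one given interval and whose allowance lies in another. There are $O(n^4)$ boxes.

We derive tuples $(C,a,b,j)$, where $C$ is a box, $a$ and $b$ are stops, and $1\le j\le k$, by two rules.
\begin{enumerate}
\item Derive $(C,a,a,j)$ if $C$ has at least $j$ vertices in the range of $a$.
\item From $(C_1,a,b,j)$ and $(C_2,a',b',j')$ derive $(C,a,b',j+j')$, if $C_1$ and $C_2$ are disjoint subsets of $C$, $b\to a'$, and $j+j'\le k$.
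\end{enumerate}
Dynamic programming finds all derivable tuples in polynomial time.

A derivation with count $j$ gives a sequence of at most $j$ stops, linked by $\to$. It also gives disjoint subsets of their ranges, of total size $j$. Visit the centers of the stops in order, and from each center make a round trip to every vertex of its subset. When the work at a stop $(x,R)$ is finished, the regret is at most $jR+2jR\le3kR$. Hence all $j$ vertices are served.

It remains to derive a tuple that counts all loose vertices. For $v$ on $P^*$, let $R_v$ be the least allowed radius with $R_v\ge k\rho(v)$, and let $\hat v=(v,R_v)$. Regrets are integers, so $R_v\le2k\rho(v)$. If $v$ precedes $v'$ on $P^*$, then $\hat v\to\hat v'$.

Let $X$ be a nonempty set of loose vertices in a box $C$, and let $y$ be its last vertex on $P^*$. We show by induction on $|X|$ that $(C,\hat x,\hat y,|X|)$ is derivable for some $x\in X$.

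Suppose first that two consecutive members $u,u'$ of $X$ satisfy $t(u')-t(u)>\rho(y)$. The members up to $u$ have height at most $t(u)$. The members from $u'$ on have height at least $t(u')-\rho(y)>t(u)$. Split $C$ at height $t(u)$, and apply induction and the second rule.

Otherwise all of $X$ is within distance $k\rho(y)\le R_y$ of $y$. Let $C_1$ be the part of $C$ with allowance below $3kR_y$, and let $C_2$ be the rest. Since $y$ is loose, $y\in C_2$. The set $X\cap C_2$ lies in the range of $\hat y$. If $X\cap C_1$ is empty, the first rule suffices. If not, apply induction to $X\cap C_1$ and the first rule to $X\cap C_2$, and combine them in this order.
\end{proof}

A tight vertex has $\rho(v)\ge1$. For $j\ge0$, let \emph{class $j$} consist of the tight vertices with $K^j\le\rho(v)<K^{j+1}$. The classes appear along $P^*$ in increasing order. Class $j$ is contained in the set
\[
V_j=\{v:K^j\le\sigma(v)<K^{j+2}\},
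\]
which is known to the algorithm. Let $\theta_j=K^j/(2k)$. The \emph{clusters} of $V_j$ are its connected components when vertices at distance at most $\theta_j$ are adjacent.

If some cluster has at least $k$ vertices, we are done. Go directly from $r$ to the cluster and tour a tree on $k$ of its vertices. The regret stays below $2k\theta_j=K^j$, so all $k$ vertices are served. We therefore assume that all clusters have fewer than $k$ vertices.

\begin{lemma}\label{lem:class}
Given $j$ and a station $(a,\tau)$ with integer $\tau$, one can compute in time $2^{O(\log^5k)}\poly(N)$ a list of walks from $(a,\tau)$ with the following property. Suppose that class $j$ has $x\ge1$ vertices, that $a$ precedes them on $P^*$, and that $\tau\le t(a)$. Then some listed walk serves at least $x/32$ vertices of $V_j$, and ends at a vertex $b$ of class $j$ by time $t(b)$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_j$. Let $w_1,\ldots,w_x$ be the class in order, and let $g=\lceil x/2\rceil$. We distinguish two cases. The algorithm runs the procedures for both and unites their lists.

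\emph{Case 1: $t(w_g)-t(w_1)-d(w_1,w_g)\le\theta$.} Try every vertex as $w_1$, and let $f(v)=d(w_1,v)$. For $i<i'\le g$ the assumption gives
\[
f(w_{i'})-f(w_i)\ge t(w_{i'})-t(w_i)-\theta .
\]
Cut $w_1,\ldots,w_g$ into \emph{runs} wherever consecutive vertices are more than $\theta$ apart. Each run lies in one cluster. By the inequality, all values of $f$ on a run are smaller than all values on later runs.

We use a dynamic program with states $(y,b,i)$, where $y$ is a value of $f$ or $-1$, $b\in V$, and $0\le i\le k$. A state stores the earliest walk found that ends at $b$ and serves at least $i$ vertices of $V_j$ with $f\le y$. Initially, $(-1,a,0)$ stores the empty walk at time $\tau$.

From a state $(y,b,i)$ with time $\tau_0$, try every $y'>y$, cluster $C$, vertex $b'$ and target $1\le i'\le k-i$. For an integer $\tau'\ge\tau_0+d(b,b')$, form the instance whose root is a copy of $b$, whose other vertices are $\{v\in C:y<f(v)\le y'\}$, and whose deadlines are
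\[
\min\{D(v),\tau'-d(v,b')\}-\tau_0 .
\]
It has at most $k$ vertices. Theorem~\ref{thm:qp} thus approximates it within a ratio of $4$ in time $2^{O(\log^5k)}\poly(N)$. Say that $\tau'$ is \emph{accepted} if at least $i'$ vertices are served. In that case the walk can proceed from its last served vertex to $b'$ and arrive by time $\tau'$.

If $\max_vD(v)$ is an allowed value and is accepted, use binary search to find an accepted $\tau'$ such that $\tau'-1$ is not accepted or not allowed. The corresponding walk extends the stored one to a candidate for the state $(y',b',i+i')$. The output is the list of all stored walks.

Suppose that a state has $b$ preceding the next run on $P^*$, has $\tau_0\le t(b)$, and has $y$ below all values of $f$ on that run. Take $C$ to be the cluster of the run, $b'$ its last vertex, $y'$ its largest value of $f$, and $i'$ a quarter of its size, rounded up. Every $\tau'\ge t(b')$ is accepted, because the whole run can be served. So the binary search returns some $\tau'\le t(b')$, whether or not acceptance is monotone. By induction over the runs, a stored walk serves at least $g/4\ge x/8$ vertices and ends at $w_g$ by time $t(w_g)$.

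\emph{Case 2: $t(w_g)-t(w_1)-d(w_1,w_g)>\theta$.} Let $t_0=t(w_1)+d(w_1,w_g)$. Then $(a,\tau)\preceq(w_g,t_0)$ and $t_0<t(w_g)-\theta$.

Apply Lemma~\ref{lem:skip} to the path $w_g,\ldots,w_x$ started at $t_0$, with unit weights, $\epsilon=1/2$, and $k$ in place of $n$. Thus $L=O(\log k)$. At least $x/4$ vertices remain, and each remaining $w$ is reached by time $t(w)-8\lambda'(w)$, where $\lambda'(w)=\lambda(w)+\theta/8$. The excess of $w_g,\ldots,w_x$ is at most $\rho(w_x)<2kK\theta$. Therefore
\[
\theta/8\le\lambda'(w)\le(16kK+1)\,\theta/8 .
\]

Proceed along the remaining path, and wait at each vertex until the regret is a multiple of $\theta/(8k)$. The total delay is at most $\theta/8$. The resulting schedule is padded with the numbers $\lambda'$, and it is nowhere later than $P^*$. By Lemma~\ref{lem:flat} it consists of $m=O(\log^2k)$ flat intervals. Its stations belong to
\[
\Sigma=\{(a,\tau)\}\cup\bigl\{(v,H(v)+i\theta/(8k)):v\in V_j,\ i=0,1,\ldots,16k^2K\bigr\}.
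\]
Put $(a,\tau)$ before the schedule and repeat its last station after it. This is a chain of size at least $x/4$ for $U=V_j$. Run Lemma~\ref{lem:chain}, with $G=k^{O(1)}$, and list all routes that start at $(a,\tau)$. One of them serves at least $x/32$ vertices and ends as required. The time is $k^{O(\log^4k)}\poly(N)$.
\end{proof}

\begin{theorem}\label{thm:k}
Given a unit-prize instance of \emph{Deadline-TSP} and an integer $k$ with $1\le k\le\OPT$, one can find a walk that serves at least $k/65$ vertices in time $2^{O(\log^5k)}\poly(N)$.
\end{theorem}
\begin{proof}
The case $k=1$ is trivial, and large clusters were handled above. If $P^*$ has at least $k/65$ loose vertices, Lemma~\ref{lem:loose} suffices. Otherwise the classes of one parity contain at least $32k/65$ vertices. The sets $V_j$ of one parity are disjoint.

For each parity, process the nonempty sets $V_j$ in increasing order. For every end vertex and every count up to $k$, keep the earliest walk found, starting from the empty walk at $r$ with count $0$. At stage $j$, each kept walk is retained as a candidate, and is also extended by every walk in the list of Lemma~\ref{lem:class}. An extension increases the count by the number of vertices of $V_j$ that it serves, up to the cap $k$. No vertex is counted twice.

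By induction, after stage $j$ some kept walk ends at $r$ or in a processed class, no later than $P^*$ reaches that vertex. Its count is at least $1/32$ of the total size of the processed classes. For the better parity, the final count is at least $k/65$. We return the best of all walks found.
\end{proof}

The time bound in this proof does not use $k\le\OPT$. We may therefore run the algorithm for several values of $k$ and keep the best walk.

\section{Max-Probability}
We convert the search problem as in~\cite{HGK}. The root is the starting site. Each offer $(v,i)$ becomes a vertex located at $v$, with deadline $B-c_{v,i}$. Distances are the lengths of shortest paths in the graph.

The offers that a walk serves at $v$ form an initial segment $1,\ldots,i$, and
\[
\prod_{j\le i}(1-q_{v,j})=1-\sum_{j\le i}p_{v,j}.
\]
The walk therefore succeeds with probability $1-\prod_u(1-q_u)$, where $u$ ranges over the served offers. Stopped at its last served offer, it stays within the budget. Expanding a metric path into a walk in the graph can only add served offers.

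If an offer with $q_u=1$ can be served, going there directly is optimal. We thus assume that $\psi_u=-\ln(1-q_u)$ is finite for all offers that can be served. The next lemma shows that only a limited amount of prize is needed.

\begin{lemma}\label{lem:conv}
Let $1/\epsilon\ge4$ be an integer, and put $s=c\lceil\log(1/\epsilon)\rceil$ and $J=s/\epsilon$. For a $c$-bounded instance one can compute, in time polynomial in $N$ and $\log(c/\epsilon)$, integer prizes $\pi(u)\ge1/\epsilon$ with the following property. For every $\beta\ge1$, a walk of prize at least $\min\{\OPT,J\}/\beta$ succeeds with probability at least $(1-2\epsilon)p^*/\beta$.
\end{lemma}
\begin{proof}
Let $\eta=\epsilon/c$. We have $\psi_u\ge q_u\ge\eta/\epsilon$. By evaluating the logarithm to sufficient precision, we find an integer $\pi(u)\ge1/\epsilon$ with
\[
\eta\pi(u)\le\psi_u\le\eta(\pi(u)+2)\le(1+2\epsilon)\eta\pi(u).
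\]
The function $\varphi(y)=1-\exp(-\eta y)$ is increasing and concave, with $\varphi(0)=0$. A walk of prize $y$ succeeds with probability at least $\varphi(y)$. The given walk thus succeeds with probability at least $\varphi(\min\{\OPT,J\})/\beta$. It remains to note that $\varphi(J)\ge1-\epsilon$, and that
\[
p^*\le\varphi((1+2\epsilon)\OPT)\le(1+2\epsilon)\varphi(\OPT).\qedhere
\]
\end{proof}

\subsection{The case of probabilities bounded from below}

\begin{theorem}\label{thm:fptas}
For a $c$-bounded instance of \emph{Max-Probability} and $0<\epsilon\le1/2$, one can find a walk with success probability at least $(1-\epsilon)p^*$ in time $(1/\epsilon)^{O(c)}\poly(N)$. For constant $c$ this is an FPTAS.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:conv} with $1/\lceil2/\epsilon\rceil$ in place of $\epsilon$. Any $s$ offers have total prize at least $J$. Hence some path with at most $s$ offers, all on time, has prize at least $\min\{\OPT,J\}$.

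In time $2^{O(s)}\poly(N)$ one can construct a family of colorings of the offers with $s$ colors, such that every set of at most $s$ offers receives distinct colors in some member~\cite{AYZ}. For each coloring, consider paths whose offers are on time and have distinct colors. Classify them by their set of colors, their last vertex, and their prize capped at $J$. An earliest path of a type admits every extension that any path of that type admits. Dynamic programming therefore finds an earliest path of each type in time $2^sJ\,\poly(N)$.

The best path found satisfies Lemma~\ref{lem:conv} with $\beta=1$. Since $s=O(c\log(1/\epsilon))$, the time is as stated.
\end{proof}

The exact problem is NP-hard already for $c=2$. Take unit travel costs, budget $n-1$, and price $0$ with probability $1/2$ at every site other than the start. Then $p^*=1-2^{-(n-1)}$ exactly when there is a Hamiltonian path from the start.

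We can now prove the main result.

\begin{theorem}\label{thm:main}
On $c$-bounded instances, \emph{Max-Probability} can be approximated within a ratio of $66$ in time $2^{O(\log^5c)}\poly(N)$. On graphs with $n$ sites, this time is polynomial whenever $c\le2^{(\log n)^{1/5}}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:conv} with $\epsilon=1/200$, so that $J=O(c)$. Replace each offer $u$ by $\min\{\pi(u),J\}$ unit-prize copies with the same location and deadline. At least $\min\{\OPT,J\}$ copies can be served, and a walk that serves $y$ copies has prize at least $y$.

Run Theorem~\ref{thm:k} for every $k\le J$. The best walk has prize at least $\min\{\OPT,J\}/65$. It therefore succeeds with probability at least $0.99\,p^*/65\ge p^*/66$. The new instance has size polynomial in $c$ and $N$, which gives the running time.
\end{proof}

\subsection{General Case}

\begin{theorem}\label{thm:all}
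For every fixed $\epsilon>0$, \emph{Max-Probability} with arbitrary probabilities can be approximated within a ratio of $3+\epsilon$ in time $N^{O(\log^4N)}$.
\end{theorem}
\begin{proof}
Every instance is $c$-bounded for an integer $c$ with polynomially many bits. Lemma~\ref{lem:conv} then gives an instance of \emph{Deadline-TSP} of polynomial size, with at most $N+1$ vertices and prizes written in binary. Apply Theorem~\ref{thm:qp} and rescale $\epsilon$.
\end{proof}

\section{Conclusions and Future Work}
Under the assumption of~\cite{HGK}, the logarithmic ratio for \emph{Max-Probability} can be replaced by an FPTAS. A constant ratio is achievable in polynomial time for probabilities as small as $2^{-(\log n)^{1/5}}$, and a ratio of $3+\epsilon$ is achievable in quasi-polynomial time for all probabilities. The algorithms are of theoretical interest, and we have not tried to optimize their constants.

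The main open question is whether \emph{Deadline-TSP} has a constant-factor approximation in polynomial time on all instances. This amounts to lowering the exponent $5$ in Theorem~\ref{thm:k} to $1$. Any smaller decrease would already widen the polynomial range of Theorem~\ref{thm:main}. Directed graphs are another direction, since our groups, balls and clusters all rely on the symmetry of the distances.

\end{document}
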